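# Multi-Subspace Matrix Recovery from Fully Permuted Data Is Equivalent to Graph Isomorphism

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie and Fan (2025) posed the problem of restoring a matrix whose columns are drawn at random from a union of subspaces and then permuted. Their method needs part of every column to stay in place and is limited to linear models. We determine the complexity of the problem for high-precision data, without either restriction. For arbitrary real subspaces of any dimension and arbitrary permutations, classifying and restoring the columns is equivalent to graph isomorphism under randomized polynomial-time reductions. It can therefore be done in quasi-polynomial time, although it is NP-hard for worst-case columns. The key fact is that one shuffled random vector reveals the entire shuffled subspace in polynomial time. The result extends to varieties with equations of bounded degree and to unlabelled clean columns. For rational models, no column needs to be known to be clean. Missing entries, in contrast, make the problem NP-hard even for random columns. All our algorithms require polynomially many accurate bits per entry.

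## 1 Introduction

### 1.1 Background and Motivation

In record linkage and de-anonymization, the entries of a data column may arrive in an unknown order. Xie and Fan (2025) study this corruption when the columns are random points of $L$ subspaces of $\mathbb R^M$, each of dimension $r$. They detect the permuted columns, called *outliers*, and learn the subspaces from the remaining columns. They then assign each outlier to a subspace and restore it. They leave fully shuffled columns and nonlinear models open.

In this problem the subspaces come from the application and may have any structure, while the columns are random. The known complexity results for noiseless recovery under a full shuffle concern two other settings.

| Subspace | Vector | Complexity |
|---|---|---|
| arbitrary | arbitrary | NP-hard (Pananjady, Wainwright, and Courtade 2018) |
| random | arbitrary | polynomial (Hsu, Shi, and Sun 2017) |
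| **arbitrary** | **random** | **equivalent to graph isomorphism (this paper)** |

### 1.2 Related Work

Uniqueness under permutations has been studied for one subspace (Unnikrishnan, Haghighatshoar, and Vetterli 2018), for subspace arrangements (Peng and Tsakiris 2021), and for low-rank matrices (Yao, Peng, and Tsakiris 2021). To our knowledge, the algorithms with guarantees for arbitrary subspaces and full shuffles take time exponential in $r$. The algebraic method of Tsakiris et al. (2020), for generic subspaces, solves a system with up to $r!$ roots. For Gaussian subspaces with noise, Gong, Wu, and Xu (2026) study statistical thresholds, and Li (2025) gives evidence of computational hardness.

The closest work is that of Hsu, Shi, and Sun (2017). Following Lagarias and Odlyzko (1985), they encode the permutation as a short lattice vector, and they use the randomness of the subspace to exclude other short vectors. We use essentially the same encoding, but their uniqueness argument fails for general subspaces. If $S$ is rational and $y\in PS$, the integer matrices $Z$ with $Zy\in S$ span a space of dimension at least $M^2-r(M-r)\ge 3M^2/4$.

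We borrow three further ideas. Zadik et al. (2022) combine lattice reduction with polynomial anti-concentration. Ongie et al. (2017) and Fan, Zhang, and Udell (2020) use polynomial lifts for nonlinear matrix completion. Finally, Petrank and Roth (1997) reduce graph isomorphism to the equivalence of two given linear codes, and Bardet, Otmani, and Saeed-Taha (2019) obtain a converse through projectors. Our problem supplies only one vector of the second subspace, and neither subspace need be rational.

### 1.3 Contributions of This Work

We compute the shuffled subspace from one shuffled vector in polynomial time, with no genericity or rationality assumption (Theorem 1). This reduces classification and recovery, linear or nonlinear, to graph isomorphism (Theorem 2). We then remove the need for labels (Theorem 3) and, for rational models, for marked clean columns (Theorem 4). Theorem 5 gives the converse reduction and the hardness of missing entries.

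## 2 Methodology

### 2.1 Problem Formulation

Let $M\ge2$. A *source* is the law of a random vector $x=f(z)\in\mathbb R^M$, scaled so that $\mathbb E\|x\|^2\le1$. Here $z$ is log-concave, for example Gaussian or uniform on a convex body, and $f$ is a polynomial map of degree at most $d$ with arbitrary real coefficients. Neither $f$ nor the law of $z$ is known. A Gaussian on a subspace is a source with $d=1$.

We fix a *lift* $\phi:\mathbb R^M\to\mathbb R^n$ of one of two kinds:

- for subspaces, $\phi(x)=x$, with $n=M$ and $D=1$;
- for affine or nonlinear models, $\phi(x)=(1,x)^{\otimes D}$, with $n=(M+1)^D$.

A permutation matrix $P$ induces a permutation matrix $\bar P$ with $\phi(Px)=\bar P\phi(x)$.

Given sources $\mu_1,\dots,\mu_L$, put
$$\Sigma_k=\mathbb E_{\mu_k}\,\phi(x)\phi(x)^\top,\qquad T_k=\operatorname{range}\Sigma_k,\qquad \rho_k=\dim T_k,$$
and let $\Pi_k$ be the orthogonal projector onto $T_k$. Almost surely $\phi(x)\in T_k$. For the first lift, $T_k$ is the subspace itself and $\rho_k=r$. For the second, $T_k^\perp$ represents the equations of degree at most $D$ that the source satisfies.

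The columns $x_1,\dots,x_N$, with $N\ge L$, are independent, and $x_j\sim\mu_{k_j}$ for fixed labels $k_j$. We observe rational vectors $y_j$ with
$$\|y_j-P_jx_j\|\le2^{-B}.$$
An adversary who sees all the columns chooses the permutations and the errors. A column is *clean* if $P_j=I$.

The model is *identifiable* if, for every permutation $\pi$, the equality $\bar\pi T_k=T_{k'}$ implies that $k=k'$ and that $\pi x=x$ almost surely under $\mu_k$. Some such condition is necessary. For isotropic Gaussians on subspaces with $\pi T_k=T_{k'}$, a uniform shuffle makes $(k,x)$ and $(k',\pi x)$ indistinguishable. The *gap* $\Delta$ is the least nonzero value of $\|\bar\pi\Pi_k\bar\pi^\top-\Pi_{k'}\|$, or $1$ if there is none. Matrix norms are operator norms unless marked otherwise.

### 2.2 Proposed Method

The method uses two tools. The first is a soft projector onto the kernel of a matrix,
$$F_\lambda(A)=(I+\lambda^{-2}A^\top A)^{-1}.$$

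The second is $\mathrm{SHORT}(\mathcal A;K,R)$, where $\mathcal A$ is a rational linear map on integer vectors or matrices. It computes an LLL-reduced basis of the lattice $\{(Z,K\mathcal AZ):Z\text{ integer}\}$ and returns the $Z$-parts of the basis vectors of length at most $R$. Appendix B specifies all parameters.

#### Step 1: Subspace Reconstruction

Let the rows of $\Phi'_k$ be the lifted clean observations from source $k$. For a small $\lambda_0$, the matrix $\Pi_k'=I-F_{\lambda_0}(\Phi'_k)$ approximates $\Pi_k$.

#### Step 2: Subspace Transport

Let $y\approx Px$ with $x\sim\mu_k$. We collect the short integer matrices $Z$ that send $\phi(y)$ almost into $T_k$. There may be very many, and we do not look for a permutation among them.

Because $x$ is random, each of these matrices sends the *whole* space $\bar PT_k$ almost into $T_k$. Because their span contains $\bar P^{-1}$, no other direction is sent almost into $T_k$ by all of them. A kernel computation therefore gives $\bar PT_k$.

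> **Algorithm 1: Subspace Transport**
>
> **Input:** an approximate projector $\Pi'$ and one outlier $y$.
>
> 1. Compute $Z_1,\dots,Z_t=\mathrm{SHORT}\big(Z\mapsto(I-\Pi')Z\phi(y);K,R\big)$ over $Z\in\mathbb Z^{n\times n}$.
> 2. Stack the matrices $(I-\Pi')Z_i$ vertically to form $A'$, with $A'=0$ if $t=0$.
> 3. Return $F=F_\lambda(A')$.

#### Step 3: Outlier Classification

Sort the $2n^2$ entries of $F$ and $\Pi'_k$ together. Start a new colour whenever two consecutive values differ by more than a tolerance $2\eta_1$. A permutation $Q$ is a *match* if $\bar QF\bar Q^\top$ and $\Pi'_k$ have the same colour in every position. Finding a match is a graph isomorphism (GI) problem.

#### Step 4: Matrix Recovery

Each outlier $y$ is replaced by $Qy$. Algorithm 2 collects the four steps.

> **Algorithm 2: Recovery from Full Permutations**
>
> **Input:** labelled clean columns and the outliers.
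>
> 1. Compute $\Pi'_1,\dots,\Pi'_L$, and obtain each $\rho_k$ by rounding $\operatorname{tr}\Pi_k'$.
> 2. For each outlier $y$ and each $k$, run Algorithm 1 on $(\Pi'_k,y)$ and search for a match.
> 3. Among the labels with a match, choose one with the smallest $\rho_k$.
> 4. Return that label and $Qy$, where $Q$ is its match.

## 3 Theory for Classification and Recovery

Fix $\delta,\eta\in(0,1)$. "Polynomial" means polynomial in $n,d,N,\log(1/\delta),\log(1/\eta)$ and the integer $b$ below. For bounded $D$, the dimension $n$ is polynomial in $M$. Each of Theorems 1–4 holds when $B$ exceeds a fixed polynomial. The stated probability is over the columns, and the conclusion holds simultaneously for all permutations and errors.

**Assumption 1.** $\Sigma_k\succeq4^{-b}\Pi_k$ for every $k$.

**Assumption 2.** Every $T_k^\perp$ is spanned by integer vectors of norm at most $2^b$.

Assumption 1 allows exponentially large condition numbers and does not restrict the subspaces. Assumption 2 is used only in Theorem 4.

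**Theorem 1 (One vector reveals the shuffled subspace).** *Under Assumption 1, let $x\sim\mu_k$ and $\|y-Px\|\le2^{-B}$. Run Algorithm 1 with $\|\Pi'-\Pi_{k'}\|\le2^{-B}$. It takes polynomial time, and with probability at least $1-\delta$:*

*(a) $\|(I-F)\bar P\,\Pi_k\|\le\eta$;*

*(b) if $k'=k$, then $\|F-\bar P\,\Pi_k\bar P^\top\|\le\eta$.*

**Theorem 2 (Recovery for arbitrary models).** *Under Assumption 1, suppose we are given a fixed set of labelled clean columns, at least $\rho_k$ from each source $k$. Algorithm 2 runs in polynomial time with a GI oracle. With probability at least $1-\delta$, for every outlier with label $k$ and permutation $P$, it finds a label $k'$ and a match $Q$ such that $\pi=QP$ satisfies*
$$\|\bar\pi\Pi_k\bar\pi^\top-\Pi_{k'}\|\le\eta. \tag{1}$$
*If the model is identifiable and $\eta<\Delta$, every label is correct and every column is restored to within $2^{-B}$.*

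*When $\phi(x)=x$, no oracle is needed if the diagonal entries of each $\Pi_k$ differ pairwise by more than $\eta$.*

Graph isomorphism on $m$ vertices can be solved in time $\exp((\log m)^{O(1)})$ (Babai 2016). So Algorithm 2 runs in quasi-polynomial time for every union of subspaces, even when $r=M-1$. It uses just $r$ clean columns per subspace, and none if the projectors are supplied. In particular, an exponentially small perturbation of the signal is enough to make shuffled regression solvable in quasi-polynomial time for every design.

**Corollary 1.** *Let $U$ be any rational $M\times r$ matrix, with range $S$. Let $\|\beta_0\|\le1$ and $\beta\sim\mathcal N(\beta_0,4^{-b}I)$. Given $U$ and polynomially many bits of $PU\beta$, one can find $Q$ with $QPS=S$ in quasi-polynomial time, with probability at least $1-\delta$. Here the bit length of $U$ counts as a size parameter.*

The next theorem needs neither subspace clustering nor Assumption 1.

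**Theorem 3 (Unlabelled clean columns).** *Let $T=T_1+\dots+T_L$. Suppose we are given a fixed set of clean columns without labels, at least $\rho_k+1$ from each source $k$. There is a polynomial-time algorithm with a GI oracle that, with probability at least $1-\delta$, finds for every outlier a permutation $Q$ such that*
$$\mathbb E_{x'\sim\mu_k}\operatorname{dist}\big(\phi(QPx'),T\big)^2\le\eta^2. \tag{2}$$
*Here $k$ and $P$ are the label and permutation of the outlier, and $x'$ is a fresh sample.*

For a given model, the left side of (2) takes finitely many values. If $\eta^2$ is below the least nonzero one, the restored source satisfies every equation of degree at most $D$ that holds on all the sources. For $L$ subspaces and $D=L$, these equations define exactly their union.

**Theorem 4 (No marked columns).** *Under Assumptions 1 and 2, let the model be identifiable. There is a polynomial-time algorithm with a GI oracle whose only data are $y_1,\dots,y_N$ and which does the following with probability at least $1-\delta$. It partitions the columns by source, and it returns $\pi_{k_j}x_j$ to within $2^{-B}$ for every $j$, with one permutation $\pi_k$ per source. If $T_k$ is the unique most frequent value of $\bar P_jT_k$ among the columns from source $k$, then $\pi_k=I$.*

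For example, suppose the outliers move each subspace to pairwise different positions. Then two clean columns per subspace suffice, whatever its dimension, and we need not know which columns they are.

The oracle cannot be removed from these results unless GI has a randomized polynomial-time algorithm. Call two subspaces *equivalent* if a permutation maps one onto the other.

**Theorem 5 (Converse).** *Consider subspaces given by spanning vectors with entries in $\{0,\pm1\}$, Gaussian columns, $\eta=M^{-2M}$, and any polynomial precision $B\ge\log_2(1/\eta)$. Suppose a randomized polynomial-time algorithm succeeds with probability at least $2/3$ at one of the following tasks.*

*(a) It classifies a shuffled column between any two inequivalent subspaces. Then $\mathrm{GI}\in\mathrm{BPP}$.*

*(b) For any subspace, it rearranges a shuffled column to within $\eta$ of that subspace. Then $\mathrm{GI}\in\mathrm{BPP}$.*

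*(c) For any subspace, it receives the entries of a column at an unknown subset of positions, and assigns them to distinct coordinates so that they agree with a point of the subspace to within $\eta$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

These instances satisfy both assumptions with polynomial $b$, and clean columns can be generated for them. Theorems 2 and 5(a,b) therefore give the equivalence in the title. All proofs are in Appendix B.

## 4 Conclusion and Future Directions

For random columns known to high precision, undoing a full shuffle is as hard as graph isomorphism and no harder. This holds for every union of subspaces and for polynomial models with equations of bounded degree.

These are complexity results, and we report no experiments. Our bound for Theorem 1 asks for order $M^4$ bits in the linear case, so the method does not replace the pipeline of Xie and Fan at ordinary noise levels. How far the precision can be lowered is open. We also do not settle the case of irrational subspaces when no column is known to be clean.

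## Appendix A: Computational Complexity Analysis

Every parameter chosen in Appendix B has a logarithm of polynomial size. We may take $\delta$ and $\eta$ to be powers of two and round the input to $O(B)$ bits. All linear algebra and lattice reduction is then exact over $\mathbb Q$ and takes polynomial time. For Theorem 1, the choices below give
$$B=O\big(dD\,(n^4+\log(dD/\delta))+b+\log(1/\eta)\big).$$

The remaining task is to find $Q$ such that $\bar Q$ carries one colouring of $[n]\times[n]$ to another. Such a colouring assigns a colour to each $2D$-tuple of coordinates. Build a graph with one vertex per coordinate and one vertex per tuple, the latter carrying the tuple's colour. Join each tuple to its $i$-th coordinate through a new vertex whose colour records $i$. Give the constant coordinate of the lift, if present, its own colour.

The isomorphisms between two such graphs correspond exactly to the desired permutations. Finding an isomorphism of vertex-coloured graphs reduces in polynomial time to GI (Köbler, Schöning, and Torán 1993).

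## Appendix B: Theory

### B.1 Prerequisite Knowledge

**Lemma 1.** *Let $x$ be drawn from a source, let $A$ be a fixed real matrix, and put $e^2=\mathbb E\|A\phi(x)\|^2$. For $\Lambda\ge1$, the inequalities*
$$e/\Lambda\le\|A\phi(x)\|\le\Lambda e$$
*fail with probability at most $C_0dD\Lambda^{-1/(dD)}$, where $C_0$ is an absolute constant.*

*Proof.* The case $e=0$ is trivial. Theorem 8 of Carbery and Wright (2001) gives
$$\Pr\big(|g(z)|\le u\,\mathbb E|g(z)|\big)\le Cmu^{1/m}$$
for log-concave $z$ and every polynomial $g$ of degree at most $m$ with $\mathbb E|g(z)|>0$. Apply it with $g=\|A\phi(f(\cdot))\|^2$, $m=2dD$ and $u=\Lambda^{-2}$. Markov's inequality bounds the upper tail by $\Lambda^{-2}$. ∎

**Lemma 2.** *On $\mathbb Z^m$, the vectors $Z_i$ returned by $\mathrm{SHORT}(\mathcal A;K,R)$ are linearly independent and satisfy $\|Z_i\|_2\le R$ and $\|\mathcal AZ_i\|\le R/K$. Their span contains every integer $Z$ with*
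$$\|Z\|_2+K\|\mathcal AZ\|\le2^{-m/2}R.$$

*Proof.* The first claim follows from the definition. A reduced basis and its Gram–Schmidt vectors satisfy $\|b_j\|\le2^{(i-1)/2}\|b_i^*\|$ for $j\le i$ (Lenstra, Lenstra, and Lovász 1982). If the last nonzero coefficient of a lattice vector $u$ has index $i$, then $\|u\|\ge\|b_i^*\|$. So $u$ is a combination of basis vectors of length at most $2^{m/2}\|u\|$. ∎

**Lemma 3.** *Let $Z_1,\dots,Z_t$ be independent integer vectors of norm at most $R$. An integer vector outside their span has distance at least $R^{-t}$ from it. If $Z=\sum c_iZ_i$, then $|c_i|\le R^{t-1}\|Z\|_2$.*

*Proof.* The squared distance is a ratio of Gram determinants. The numerator is a positive integer, and the denominator is at most $R^{2t}$ by Hadamard's inequality. For the second claim, project orthogonally to the $Z_j$ with $j\ne i$ and apply the first claim to $Z_i$. ∎

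For matrices, Lemmas 2 and 3 are used with the Frobenius norm.

**Lemma 4.** *Let $F=F_\lambda(A)$.*

*(a) $\|F\|\le1$, $\|AF\|\le\lambda/2$, and $\|(I-F)w\|\le\|Aw\|/(2\lambda)$ for all $w$.*

*(b) $\|F-F_\lambda(A')\|\le\|A-A'\|/\lambda$.*

*(c) If the nonzero singular values of $A$ are at least $\gamma$, then $F$ is within $\lambda^2/\gamma^2$ of the projector onto $\ker A$.*

*Proof.* The singular value decomposition gives (c) and the first two bounds in (a). The third follows from $I-F=\lambda^{-2}FA^\top A$. With $F'=F_\lambda(A')$, part (b) follows from (a) and
$$F-F'=\lambda^{-2}F'\big[A'^\top(A'-A)+(A'-A)^\top A\big]F.\qquad∎$$

**Lemma 5.** *Let a source have $\Sigma=JJ^\top$, where $J\in\mathbb R^{n\times\rho}$ has full column rank. For independent samples, write $[\phi(x_1),\dots,\phi(x_\rho)]=JW$. Outside the failure events of $2\rho$ applications of Lemma 1,*
$$\sigma_{\min}(W)\ge\omega:=(n\Lambda^2)^{-n}.$$

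*Proof.* The columns $w_i=J^\dagger\phi(x_i)$ satisfy $\mathbb Ew_iw_i^\top=I$. Lemma 1 gives $\|w_i\|\le\Lambda\sqrt\rho$, so $\|W\|\le n\Lambda$. Condition on $w_1,\dots,w_{i-1}$ and choose a unit vector $u$ orthogonal to them. Lemma 1 gives $|u^\top w_i|\ge1/\Lambda$. Hence $|\det W|\ge\Lambda^{-\rho}$, and $\sigma_{\min}(W)\ge|\det W|/\|W\|^{\rho-1}\ge\omega$. ∎

### B.2 Conventions and Notation

Put $s=n^2$. Each proof chooses a radius $R\ge1$ and then sets
$$\Lambda=\big\lceil4C_0dDN^2(3R)^s/\delta\big\rceil^{dD}.$$
There are at most $(3R)^s$ integer $n\times n$ matrices with $\|Z\|_F\le R$. Each proof applies Lemma 1 at most $3N^2(3R)^s$ times, so these applications all succeed with probability at least $1-3\delta/4$.

With probability at least $1-\delta/4$, every column satisfies $\|x_j\|\le2\sqrt{N/\delta}$. We work on both events. Note that
$$\|\phi(y_j)\|\le(2+\|x_j\|)^D,\qquad \|\phi(y_j)-\bar P_j\phi(x_j)\|\le D(2+\|x_j\|)^D2^{-B}.$$
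We always choose $B$ last. By these bounds and Lemma 4(b), a polynomial $B$ achieves any accuracy of the form $2^{-\mathrm{poly}}$ required below.

### B.3 Proof of Theorem 1

Here we may take $N=1$. Set
$$R=n2^s,\qquad\gamma=\frac1{nR^s},\qquad\lambda=\frac{\eta\gamma}2,\qquad\varepsilon=\frac{\eta\lambda}{4n},\qquad K=\frac{2^{b+1}\Lambda R}{\varepsilon}.$$
Write $H=I-\Pi_{k'}$, $H'=I-\Pi'$ and $\Pi_P=\bar P\Pi_k\bar P^\top$. Choose $B$ so that $\|H'-H\|\le\varepsilon/R$ and, for all $Z$,
$$\|H'Z\phi(y)-HZ\bar P\phi(x)\|\le\|Z\|_F/K. \tag{3}$$

Assumption 1 gives $\mathbb E\|HZ\phi(x)\|^2\ge4^{-b}\|HZ\Pi_k\|^2$. By Lemma 1, every integer $Z$ with $\|Z\|_F\le R$ therefore satisfies
$$\|HZ\Pi_k\|\le2^b\Lambda\|HZ\phi(x)\|. \tag{4}$$
This set of matrices is invariant under $Z\mapsto Z\bar P$. So (4) applies to $Z\bar P$ however $P$ was chosen.

*Part (a).* By Lemma 2 and (3), each returned matrix satisfies $\|HZ_i\bar P\phi(x)\|\le2R/K$. Then (4) gives $\|HZ_i\Pi_P\|\le\varepsilon$. Let $A$ be the stack of the matrices $HZ_i$. Since $t\le n^2$,
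$$\|A\Pi_P\|\le n\varepsilon,\qquad\|A'-A\|\le n\varepsilon. \tag{5}$$
Thus $\|A'\Pi_P\|\le\eta\lambda/2$, and Lemma 4(a) proves (a).

*Part (b).* Now $H\phi(x)=0$. By (3), the matrix $Z=\bar P^\top$ satisfies
$$\|Z\|_F+K\|H'Z\phi(y)\|\le2\sqrt n\le2^{-s/2}R.$$
Lemmas 2 and 3 give $\bar P^\top=\sum_ic_iZ_i$ with $|c_i|\le R^s$. For $w\perp\bar PT_k$, it follows that
$$\|w\|=\|H\bar P^\top w\|\le R^s\sum_i\|HZ_iw\|\le\|Aw\|/\gamma.$$
So $A_0=A(I-\Pi_P)$ has kernel exactly $\bar PT_k$, and its nonzero singular values are at least $\gamma$. By (5), $\|A'-A_0\|\le\eta\lambda/2$. Lemma 4(b,c) gives
$$\|F-\Pi_P\|\le\eta/2+\eta^2/4\le\eta.\qquad∎$$

### B.4 Proofs of Theorem 2 and Corollary 1

Use the parameters of B.3 with $\eta_1=\eta/(6n^3)$ in place of $\eta$ and with the actual $N$. Then (4) holds for every outlier and every candidate label.

*Reconstruction.* Let $\Phi_k$ be the error-free version of $\Phi_k'$. Its rows lie in $T_k$. For $w\in T_k$, Lemma 5 and Assumption 1 give
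$$\|\Phi_kw\|\ge\|W^\top J^\top w\|\ge2^{-b}\omega\|w\|.$$
Let $\xi\le\eta_1$ be the accuracy that B.3 requires of $\Pi'$. Put $\lambda_0=2^{-b}\omega\xi/2$, and choose $B$ so that $\|\Phi_k'-\Phi_k\|\le\lambda_0\xi/2$. Lemma 4(b,c) gives $\|\Pi_k'-\Pi_k\|\le\xi$. The conclusions of Theorem 1 therefore hold in every call of Algorithm 1.

*The true label has a match.* For that label, Theorem 1(b) gives $\|\bar P^\top F\bar P-\Pi_k'\|\le2\eta_1$. Corresponding entries thus receive the same colour, and $Q=P^{-1}$ is a match.

*Every match is nearly an inclusion.* Let $Q$ be a match for label $k'$, and put $\pi=QP$. Each colour class has diameter at most $4n^2\eta_1$, so
$$\|\bar QF\bar Q^\top-\Pi_{k'}\|\le5n^3\eta_1.$$
By Theorem 1(a),
$$\|(I-\Pi_{k'})\bar\pi\Pi_k\|\le\|\bar Q(I-F)\bar P\Pi_k\|+5n^3\eta_1\le\eta. \tag{6}$$

Since $\eta<1$, inequality (6) forces $\rho_{k'}\ge\rho_k$. The algorithm chooses a match of least dimension, so its label has $\rho_{k'}=\rho_k$. For spaces of equal dimension, the left sides of (1) and (6) both equal the sine of the largest principal angle. This proves (1).

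If $\eta<\Delta$, then $\bar\pi T_k=T_{k'}$. Identifiability gives $k'=k$ and $\pi x=x$ almost surely, simultaneously for the finitely many possible $\pi$. Hence $\|Qy-x\|\le2^{-B}$.

Finally, suppose $\phi(x)=x$ and the diagonal entries of $\Pi_k$ differ pairwise by more than $\eta$. Then those of $\Pi_k'$ all receive different colours. The diagonal leaves at most one candidate for $Q$, which can be checked directly. This completes the proof of Theorem 2.

For Corollary 1, rescale $U$ so that $\mathbb E\|U\beta\|^2\le1$. Then $U\beta$ is a source with $\Sigma\succeq4^{-b}UU^\top$. The nonzero eigenvalues of $UU^\top$ are at least $2^{-\mathrm{poly}}$, so Assumption 1 holds with a polynomial parameter. The projector onto $S$ can be computed exactly and has rational entries of polynomial length. Hence $\Delta\ge2^{-\mathrm{poly}}$. Apply Steps 2–4 with $\eta$ below this bound. ∎

### B.5 Proof of Theorem 3

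A source now fills only part of $T$, so Theorem 1(b) does not apply. We instead compare the integer relations of an outlier with those of a clean column. Near relations may be present at every scale, so we must find a scale at which the two computations agree exactly.

For $0\le i\le s$, put $R_i=n2^{si}$, and let $R=R_s$. Set
$$\varepsilon_s=\frac{\eta}{4s\Lambda^2R^s},\qquad\varepsilon_i=\frac{\varepsilon_{i+1}}{2\Lambda^2R}\ \ (i<s),\qquad K_i=\frac1{\Lambda\varepsilon_i},\qquad\lambda=\frac{\omega\varepsilon_0}n.$$

*The algorithm.* Given an outlier $y$, try every supplied clean column $j$ and every $0\le i<s$ as follows.

1. Let the rows of $\Phi'$ be the other supplied clean observations, lifted. Put $H'=F_\lambda(\Phi')$.
2. For $v\in\{y,y_j\}$, let $E(v)$ be the span of $\mathrm{SHORT}(Z\mapsto H'Z\phi(v);K_i,R_{i+1})$.
3. Search for $Q$ with $E(y_j)\bar Q=E(y)$. Return it if $\|H'\bar Q\phi(y)\|\le\eta/(2\Lambda)$.

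For the search, compute the rational orthogonal projectors onto these two subspaces of $\mathbb R^{n\times n}$. Colour each pair of column indices by the corresponding $n\times n$ block of the projector. The map $Z\mapsto Z\bar Q$ is orthogonal, so it carries one subspace onto the other exactly when it preserves the colours. Appendix A then applies.

*Comparison with the source.* Fix $j$ and the label $k$ of the outlier. Let $H$ be the error-free version of $H'$. With $H$ held fixed, define the seminorm
$$e(Z)=\big(\mathbb E_{x'\sim\mu_k}\|HZ\phi(x')\|^2\big)^{1/2}.$$
The matrix $H$ is independent of $x_j$ and of the outlier's underlying column. By Lemma 1 and the choice of $B$, every integer $Z$ with $\|Z\|_F\le R$ satisfies
$$\Lambda^{-1}e(Z\bar P)-\varepsilon_0\le\|H'Z\phi(y)\|\le\Lambda e(Z\bar P)+\varepsilon_0. \tag{7}$$
If $k_j=k$, the same holds for $y_j$ with $P=I$.

*Every output is correct.* For a returned $Q$, inequality (7) gives $e(\bar Q\bar P)\le\eta/2+\Lambda\varepsilon_0\le\eta$. The symmetric matrix $H$ is the identity on $T^\perp$, so $\operatorname{dist}(w,T)\le\|Hw\|$ for all $w$. This proves (2).

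*A stable scale exists.* Choose $j$ with $k_j=k$. At least $\rho_k$ of the other clean columns come from $\mu_k$. By Lemma 4(a), each of them satisfies $\|H\phi(x_l)\|\le\lambda$. Lemma 5 now gives
$$e(I)=\|HJ\|_F\le\|HJW\|_F/\omega\le\sqrt n\,\lambda/\omega\le\varepsilon_0.$$
Define
$$E_i=\operatorname{span}\{Z\in\mathbb Z^{n\times n}:\|Z\|_F\le R_i,\ e(Z)\le\varepsilon_i\}.$$
Then $I\in E_0\subseteq\dots\subseteq E_s$. These $s+1$ spaces have dimensions between $1$ and $s$, so $E_i=E_{i+1}$ for some $i<s$. Fix this $i$.

*Both spaces are computed exactly at this scale.* Let $Z$ be one of the generators in the definition of $E_i$, and put $Z'=Z\bar P^\top$. By (7),
$$\|Z'\|_F+K_i\|H'Z'\phi(y)\|\le R_i+2\le2^{-s/2}R_{i+1}.$$
So $E_i\bar P^\top\subseteq E(y)$ by Lemma 2.

Conversely, a matrix $Z'$ returned by SHORT has $\|Z'\|_F\le R_{i+1}$. By (7),
$$e(Z'\bar P)\le\Lambda(R\Lambda\varepsilon_i+\varepsilon_0)\le\varepsilon_{i+1}.$$
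So $E(y)\subseteq E_{i+1}\bar P^\top$. It follows that $E(y)=E_i\bar P^\top$, and in the same way $E(y_j)=E_i$.

*The algorithm returns an answer.* The search has the solution $Q=P^{-1}$. Every solution satisfies $\bar Q\bar P\in E_i$, because $I\in E_i$. Expand $\bar Q\bar P$ in a basis of generators of $E_i$. Lemma 3 gives
$$e(\bar Q\bar P)\le sR^s\varepsilon_s=\eta/(4\Lambda^2).$$
By (7), $\|H'\bar Q\phi(y)\|\le\eta/(4\Lambda)+\varepsilon_0\le\eta/(2\Lambda)$, so the solution found is accepted. ∎

### B.6 Proof of Theorem 4

Put $R=2^{b+n+1}$ and $K=3R\Lambda2^{b(n+1)}$. Choose $B$ so that $\|\phi(y)-\bar P\phi(x)\|\le1/K$ for every column. For a column from $\mu_k$, run $\mathrm{SHORT}(p\mapsto p^\top\phi(y);K,R)$ on $\mathbb Z^n$. We claim that the output spans $\bar PT_k^\perp$.

Let $p_0$ be a generator of $T_k^\perp$ from Assumption 2, and put $p=\bar Pp_0$. Then
$$\|p\|+K|p^\top\phi(y)|\le2^{b+1}\le2^{-n/2}R,$$
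so $p$ lies in the span by Lemma 2.

Conversely, a returned vector $p$ satisfies $|p^\top\bar P\phi(x)|\le2R/K$. Apply Lemma 1 to all integer vectors of norm at most $R$. With Assumption 1, this gives
$$\operatorname{dist}(\bar P^\top p,T_k^\perp)\le2^{b+1}\Lambda R/K<2^{-bn}.$$
Lemma 3 forces $\bar P^\top p\in T_k^\perp$, which proves the claim.

We can thus compute the projector onto $\bar P_jT_{k_j}$ exactly for every $j$. Use the oracle to group the columns whose projectors differ by a permutation. By identifiability, the groups are the sources.

In group $k$, choose a most frequent space and write it as $\bar\pi_kT_k$, with $\pi_k=I$ if it is $T_k$. For each column in the group, use the oracle to find $Q_j$ with $\bar Q_j\bar P_jT_k=\bar\pi_kT_k$. Identifiability gives $\pi_k^{-1}Q_jP_jx_j=x_j$. So $Q_jy_j$ is within $2^{-B}$ of $\pi_kx_j$. ∎

### B.7 Proof of Theorem 5

We may assume that $M$ is large. The rounded Gaussians used below can be sampled in polynomial time with total variation error $o(1)$. Each algorithm is stopped if it exceeds its time bound.

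For a simple graph $G$, define a subspace $S_G$ parametrized by $z\in\mathbb R^{V(G)}$. It has two coordinates equal to $z_v$ for each vertex $v$, and one coordinate equal to $z_u+z_v$ for each edge $uv$.

Two coordinates agree on $S_G$ exactly when they are the two copies of a vertex. Two vertices are adjacent exactly when some coordinate equals the sum of their coordinates on $S_G$. Hence $S_G$ and $S_{G'}$ are equivalent if and only if $G\cong G'$.

Let $G$ and $G'$ have equal numbers of vertices and of edges. Equip each subspace with the source $\mathcal N(0,\Pi/M)$, where $\Pi$ is its projector.

*Part (a).* We use the non-isomorphism test of Goldreich, Micali, and Wigderson (1991). Choose one of the two subspaces at random, draw a column, round it, and shuffle it uniformly. If $G\not\cong G'$, the classifier is right with probability at least $2/3-o(1)$. If $G\cong G'$, both choices give the same input law, so it is right with probability at most $1/2+o(1)$. Repetition decides GI.

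*Part (b).* Give the algorithm $S_G$ and a rounded column $y$ from $S_{G'}$. If $G\cong G'$, this is a valid instance.

Suppose $QS_{G'}\ne S_G$. Then some defining relation $a$ of $S_G$, with integer entries and $\|a\|\le\sqrt3$, is nonzero on a $0/1$ basis vector of $QS_{G'}$. Before rounding, $a^\top Qy$ is therefore Gaussian with standard deviation at least $1/M$. So
$$\Pr\big(\operatorname{dist}(Qy,S_G)\le\eta\big)=O(M\eta).$$
The union over all $M!$ permutations has probability $o(1)$. With probability at least $2/3-o(1)$, the algorithm thus returns an equivalence, which can be checked exactly. No equivalence exists if $G\not\cong G'$.

*Part (c).* We reduce from directed Hamiltonian cycle. Take a loopless digraph with $m$ vertices and $M\ge m$ arcs. Its source has the coordinate $z_v-z_u$ for each arc $(u,v)$, where $z\sim\mathcal N(0,I_m/(2M))$. Give the algorithm this subspace and the $m$ rounded numbers
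$$y_i=z_{i+1}-z_i,\qquad i\in\mathbb Z/m\mathbb Z.$$
If the digraph has a Hamiltonian cycle, these numbers have the law of the coordinates along that cycle, so the instance is valid.

A successful algorithm assigns the numbers to $m$ distinct arcs. Any $m$ arcs on $m$ vertices contain a cycle of the underlying undirected multigraph. Summing around it gives $|\sum_ic_iy_i|\le m\eta$. Here $c_i=\pm1$ records the orientation of an arc on the cycle, and $c_i=0$ for the other arcs.

For nonconstant $c\in\{0,\pm1\}^m$, the unrounded sum $\sum_i(c_{i-1}-c_i)z_i$ has standard deviation at least $(2M)^{-1/2}$. The probability that any nonconstant $c$ satisfies the inequality is therefore $O(3^MM^{3/2}\eta)=o(1)$.

Outside this event, $c=\pm(1,\dots,1)$. The cycle then uses all $m$ arcs with a consistent orientation, so it is a directed Hamiltonian cycle. This can be checked, and hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
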